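# Minimax Regret for Hierarchical Inference with Hidden Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Hierarchical Inference (HI), a device uses the confidence of a small local model to decide whether to offload a sample to a server. It finds out whether the local model erred only if it offloads. For learning the offloading threshold under adversarial losses, Al-Atat, Datta, Moharir, and Champati proved regret $O(T^{2/3}\mathbb E[N_T]^{1/3})$, where $N_T$ counts the distinct confidence values in $T$ rounds, and asked which assumptions permit sub-linear regret. We determine the minimax regret when the confidence values come from any number of unknown distributions, or sources, that an adversary interleaves without telling the device. If source $k$ is used $T_k$ times, the minimax regret is $\Theta(\sum_k\sqrt{T_k})$. One algorithm, Tree-HI, attains this rate for all $(T_k)$, with no tuning and $O(\log^2 t)$ amortized operations in round $t$. In particular, its regret is $O(\sqrt{T\,\mathbb E[N_T]})$ for arbitrary arrivals and $O(\sqrt T)$ for i.i.d. arrivals. We also determine the minimax regret, up to absolute constants, for every finite set of possible confidence values.

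**KEYWORDS:** Hierarchical Inference, Online Learning, One-Sided Feedback, Distribution Shift

## 1 INTRODUCTION

An HI system pairs a small classifier on an end device with a more accurate one on a server. The device classifies each sample itself and pays to offload those on which its confidence falls below a threshold. The HI Learning (HIL) problem [14] is to learn this threshold during deployment. Two features make it hard. An accepted sample yields no feedback, and each new confidence value creates a new threshold to compete with.

Al-Atat et al. [1] measured the second difficulty by $N_T$, the number of distinct confidence values. Their Hedge-HI algorithm has regret $O(T^{2/3}\mathbb E[N_T]^{1/3})$, a bound that is linear for continuous confidence values. Their Hedge-HI-Restart algorithm has regret $O(T^{2/3}\log^{1/3}\mathbb E[N_T])$ with high probability, provided that the values are i.i.d. and their law has an atom at the optimal threshold.

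Between arbitrary and i.i.d. arrivals lie streams that switch among several regimes, some long and some brief. A camera that alternates between scenes is an example. We model such a stream by hidden *sources*, following [17], and write $T_k$ for the number of samples from source $k$. An i.i.d. stream has one source, and an arbitrary stream has $N_T$ point-mass sources. Our contributions are as follows.

– We give an algorithm, Tree-HI, with regret $O(\mathbb E\sum_k\sqrt{T_k})$ (Theorem 1). It is not told the horizon, the sources, their number, or their schedule.

– This improves the first bound of [1] to $O(\sqrt{T\,\mathbb E[N_T]})$ and the second to $O(\sqrt T)$, without the atom assumption (Corollary 1). The work per round falls to $O(\log^2t)$ amortized, from $O(t)$ and $O(\min(t,\sqrt T))$ respectively.

– We prove a matching lower bound for every vector $(T_k)$ (Lemma 1). It holds even if the device sees all losses and all source labels. Hiding both therefore costs only a constant factor.

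– For confidence values in a known finite set $\mathcal Z$, we show that the minimax regret has the order of the largest value of $\sum_k\sqrt{T_k}$ obtainable after merging the sources into at most $\lfloor\log_2(|\mathcal Z|+1)\rfloor$ groups (Theorem 2 and Corollary 2).

The dependence on the individual $T_k$ can save a polynomial factor. Suppose that an i.i.d. stream is interrupted by $K=T^{1/3}$ bursts, each with $T^{1/3}$ samples from its own distribution. A bound of order $\sqrt{KT}$, the best possible in terms of $K$ and $T$ alone, gives $T^{2/3}$. So does treating the bursts as outliers. Theorem 1 gives $O(\sqrt T)$.

## 2 RELATED WORKS

We first review regret bounds for HI, and then the results and techniques from online learning that are closest to ours.

### 2.1 Learning for Hierarchical Inference

Moothedath et al. [14] formulated HIL. Without feedback on accepted samples, their regret is $O(T^{2/3}\log^{1/3}(1/\lambda_{\min}))$, where $\lambda_{\min}$ is the smallest gap between distinct confidence values. The bounds of [1] remove the dependence on this gap. Chattopadhyay et al. [6] obtain gap-dependent $O(\log T)$ regret for a finite confidence set, assuming i.i.d. offloading costs and stochastic errors whose rate is monotone in the confidence. We keep the adversarial losses of [1].

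### 2.2 Prediction with Expert Advice

**Growing Sets of Experts.** Gofer et al. [9] studied experts that branch over time, and [1] derives an $\Omega(\sqrt{TN_T})$ lower bound from their work. Datta et al. [7] treat the cells cut out by i.i.d. points as experts and obtain the order-optimal rate $\sqrt{T\log T}$ in fixed dimension. Corollary 1 shows that the threshold losses of HIL allow a smaller rate.

**One-Sided Feedback.** The feedback in HIL is that of apple tasting [10]. For the zero-one loss, Raman et al. [15] obtain regret $O(\sqrt{T\log N})$ against $N$ fixed experts and $O(\sqrt{LT\log T})$ for Littlestone dimension $L$. Thresholds on an interval have $L=\infty$. For auctions with the same type of feedback, Weed et al. [16] run exponential weights on a partition that is refined over time. Their square-root bound depends on the width of the best interval.

**Stochastic Features.** With full feedback, Lazaric and Munos [11] proved $O(\sqrt{T\log T})$ regret for a fixed VC class with i.i.d. features and adversarial labels. Aggregating over an exact sequential cover [18] gives the same order. Wu et al. [17] introduced processes with $K$ distinct conditional distributions. With full feedback, they proved an $O(\sqrt{KT\log T})$ upper bound for $K$ up to roughly $T^{1/3}$, and an $\Omega(\sqrt{KT})$ lower bound for thresholds. Their adversary may let labels depend on future features, which ours may not. Blanchard [4] treats the wider class of smoothed processes with an unknown base measure, with full feedback and up to logarithmic factors. These bounds do not adapt to the individual $T_k$.

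**Techniques.** Running Hedge [8] on a fixed tree with level-dependent learning rates is the basis of algorithmic chaining [5] and nested exponential weights [13]. Our splitting rule resembles that of weight-balanced B-trees [2]. Passing a bonus up a hierarchy to offset estimation variance follows the idea of dilated bonuses [12]. What we add is a single quantity, the *load*, that serves both as the bonus and as the balancing weight. It lets us analyze each source separately, however the others behave.

## 3 SYSTEM MODEL

***Confidence Values and Sources.*** In round $t$, the local model outputs a confidence value $Z_t\in\mathcal Z\subseteq[0,1]$. To generate it, the environment first chooses a source $k_t\in\{1,2,\dots\}$. When source $k$ is first chosen, the environment assigns it a law $\mu_k$ on $\mathcal Z$, which never changes. Different sources may have the same law. These choices may be random and may depend on the whole past, including the device's decisions.

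Let $\mathcal F_t$ contain everything generated up to and including these choices. Given $\mathcal F_t$, the value $Z_t$ has law $\mu_{k_t}$. The device sees only $Z_t$. We write $T_k=|\{t\le T:k_t=k\}|$.

Every arrival process fits this model, because the environment can pick the value itself and use one point-mass source per distinct value. A process may have much smaller descriptions. For instance, $K$ sources describe a hidden Markov model with $K$ states, or any time-varying mixture of $K$ laws. Our algorithms do not depend on the description, so their bounds hold for the most favorable one.

***Online Algorithm and Losses.*** After $Z_t$ is drawn, and before the device randomizes in round $t$, the environment fixes a loss $\Phi_t\in[0,1]$ for accepting the local inference and a loss $\Lambda_t\in[0,1]$ for offloading. These may depend on $Z_t$ and on the past. The device then offloads ($A_t=1$) and observes both losses, or accepts ($A_t=0$) and observes neither. Let $g_t=\Phi_t-\Lambda_t\in[-1,1]$ be the gain from offloading.

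***Regret Minimization.*** The fixed threshold $\theta\in\mathbb R$ offloads exactly when $Z_t<\theta$. The cumulative losses of an algorithm $\boldsymbol\pi$ and of $\theta$ satisfy
$$L_T(\boldsymbol\pi)-L_T(\theta)=\sum_{t=1}^T\big(\mathbb 1(Z_t<\theta)-A_t\big)g_t. \tag{1}$$
As in [1], the regret is
$$R_T(\boldsymbol\pi)=\mathbb E[L_T(\boldsymbol\pi)]-\inf_\theta\mathbb E[L_T(\theta)].$$
We call the environment *oblivious* if the sequence $(Z_t,\Phi_t,\Lambda_t)_{t\le T}$ is independent of the device's random bits.

Notation: Logarithms are natural unless a base is shown. The letter $c$ denotes an absolute constant that may change between statements. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ in our results are absolute.

## 4 LOWER BOUND AND RELATION WITH BRANCHING EXPERTS

For positive integers $T_1,\dots,T_K$ with sum $T$, and for $d\ge1$, define
$$\Gamma_d=\max\sum_{B}\Big(\sum_{k\in B}T_k\Big)^{1/2},$$
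where the maximum is over partitions of $\{1,\dots,K\}$ into at most $d$ groups $B$. If $d\ge K$, then $\Gamma_d=\sum_k\sqrt{T_k}$. The next lemma is the standard block construction [3, 9] with unequal blocks.

**Lemma 1.** *Let $|\mathcal Z|\ge2^d-1$. For every algorithm, there is a deterministic oblivious environment with point-mass sources used $T_1,\dots,T_K$ times for which $R_T\ge\Gamma_d/7$. This holds even if the algorithm knows the source schedule and observes both losses after every round.*

*Proof.* Take a maximizing partition and present its groups one after another. Let $\Lambda_t=1/2$, and let the $\Phi_t$ be independent fair bits. Start with $2^d-1$ candidate values in $\mathcal Z$. All sources in the current group are point masses at the median candidate. If the group's total gain is positive, keep the candidates above the median. Otherwise, keep those below it.

Every value used by a group with positive gain then lies below every value used by the other groups. Hence some threshold offloads exactly the groups with positive gain.

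A sum $X$ of $n$ independent signs satisfies $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{n/3}$. A group with $n$ rounds therefore gives this threshold an expected gain of $\mathbb E|X|/4\ge\sqrt n/7$. The algorithm's expected gain is zero. By (1), some realization of the bits gives regret at least $\Gamma_d/7$. □

With $d=K$ and equal $T_k$, this is the $\Omega(\sqrt{TN_T})$ bound quoted in [1]. That bound concerns the worst order of arrivals. It does not extend to i.i.d. arrivals, for which we obtain $O(\sqrt T)$ regret even when $N_T=T$.

## 5 THE TREE-HI ALGORITHM

### 5.1 Algorithm Design

***Keys.*** To break ties, the device draws an independent $U_t$, uniform on $(0,1)$, and forms the *key* $Y_t=(Z_t,U_t)$. Keys lie in $\mathcal K=\mathbb R\times[0,1]$, ordered lexicographically, and are almost surely distinct. Note that $Z_t<\theta$ if and only if $Y_t<(\theta,0)$.

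The device offloads with a probability $q_t>0$ and estimates the gain by $\hat g_t=A_tg_t/q_t$. At the start of round $t$, the estimated gain of a point $y\in\mathcal K$ is
$$\hat G(y)=\sum_{s<t}\hat g_s\mathbb 1(Y_s<y).$$

***Nodes and Loads.*** For each level $j\ge0$, the device keeps a finite partition of $\mathcal K$ into intervals, called *nodes*. Level $j-1$ refines level $j$, which defines the children of a node. Initially, each level consists of the single node $\mathcal K$. Level $j$ has learning rate $\eta_j=4^{-j}$.

On arrival, the key $Y_s$ receives a permanent *charge* $b_{s,j}$ at each level $j$. The *load* of a level-$j$ node $v$ is
$$W(v)=\sum_{s<t:\,Y_s\in v}b_{s,j}.$$

***Values and Masses.*** The *value* of a level-$j$ node is
$$V(v)=W(v)+\begin{cases}\max_{y\in v}\hat G(y),&j=0,\\[2pt] \eta_j^{-1}\log\sum_{u\text{ child of }v}e^{\eta_jV(u)},&j\ge1.\end{cases} \tag{2}$$
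A node equal to $\mathcal K$ has *mass* $p=1$. A level-$j$ node divides its mass among its children $u$ in proportion to $e^{\eta_jV(u)}$. The *tail* $\rho(v)$ is the total mass of $v$ and the nodes to its right on the same level. Finally, set
$$b(v)=\min\{1,\eta_j/\rho(v)\}.$$
A node with a small tail receives little feedback. Its keys get large charges, which raise its value and make it split sooner.

**Algorithm 1: Tree-HI.** In each round $t$:

1. Form $Y_t$, and let $v_{t,j}$ be the level-$j$ node that contains it.
2. Set $p_{t,j}=p(v_{t,j})$, $\rho_{t,j}=\rho(v_{t,j})$, and $b_{t,j}=b(v_{t,j})$.
3. Offload with probability $q_t=\max_{j\ge0}\min\{\rho_{t,j},\eta_j\}$.
4. Update $\hat G$, and add $Y_t$ with its charges $b_{t,j}$.
5. For $j=0,1,\dots$ in order, if $W(v_{t,j})>8\cdot4^j$, cut $v_{t,j}$ in two. Use the leftmost admissible cut whose left part has load at least $3\cdot4^j$. Admissible cuts lie immediately after a key if $j=0$, and between two children if $j\ge1$.

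While level $j$ has a single node, all its charges equal $\eta_j$, so it is not cut in the first $8\cdot16^j$ rounds. Thus only $O(\log t)$ levels need to be stored. Appendix B gives an implementation with $O(\log^2t)$ amortized operations per round.

### 5.2 Regret Analysis

We use the potential $\Psi=\lim_{j\to\infty}V(\mathcal K\text{ at level }j)$. The limit exists because, at all sufficiently high levels, passing from $j-1$ to $j$ adds $\eta_j$ times the number of keys. Let $\Psi_t$ be the potential at the start of round $t$. By (2),
$$\Psi_1=0,\qquad \Psi_t\ge\max_y\hat G(y)\ge0. \tag{3}$$
We show that cuts never raise $\Psi$, that the cost of a round is controlled by
$$S_t=\sum_{j\ge0}p_{t,j}b_{t,j},$$
and that source $k$ contributes $O(\mathbb E\sqrt{T_k})$ to $\mathbb E\sum_tS_t$. We repeatedly use
$$p(v)b(v)\le\eta_j\,p(v)/\rho(v)\le\eta_j. \tag{4}$$

**Lemma 2.** *At the start of each round, every level-$j$ node has load at most $8\cdot4^j$ and contains at most $8\cdot16^j$ keys. Moreover, no cut increases $\Psi$.*

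*Proof.* Since $\rho_{t,j-1}\le\rho_{t,j}\le1$, the charges of a key are nonincreasing in $j$ and satisfy $\eta_j\le b_{t,j}\le1$. The bound on the number of keys thus follows from the bound on the load.

We prove the load bound by induction on the round and, within step 5, on the level. An overloaded level-$j$ node $v$ has load in $(8\cdot4^j,\,8\cdot4^j+1]$. If $j\ge1$, the level-$j$ charges inside any child sum to at most that child's load, which is at most $8\cdot4^{j-1}=2\cdot4^j$. If $j=0$, each key contributes $1$. In both cases the left part has load in $[3\cdot4^j,5\cdot4^j)$. Hence both parts have load in $[3\cdot4^j,8\cdot4^j]$.

Each part has load at most $W(v)-3\cdot4^j$, and its maximum or sum in (2) ranges over a subset of that for $v$. Its value is therefore at most $V(v)-3\cdot4^j$. In the parent's sum, the term $e^{\eta_{j+1}V(v)}$ is replaced by two terms whose total is at most
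$$2e^{-3/4}e^{\eta_{j+1}V(v)}\le e^{\eta_{j+1}V(v)}.$$
The loads of the ancestors are unchanged, so their values do not increase. □

Let $\mathcal F_t^+$ be generated by $\mathcal F_t$ and $(Y_t,\Phi_t,\Lambda_t)$.

**Lemma 3.** $\mathbb E[\Psi_{t+1}-\Psi_t-A_tg_t\mid\mathcal F_t^+]\le109\,S_t$.

*Proof.* We drop the index $t$. For $j\ge1$, let $\alpha_j,\beta_j,\gamma_j$ be the fractions of the mass of $v_j$ that go to the children left of $v_{j-1}$, to $v_{j-1}$ itself, and to the children right of it. Thus $p_{j-1}=\beta_jp_j$. Put $x_0=1$ and $x_j=\beta_jx_{j-1}+\gamma_j\in[0,1]$. Since $\rho_{j-1}-p_{j-1}=\rho_j-p_j+p_j\gamma_j$, induction gives
$$\rho_0=\rho_j-p_j+p_jx_j\ \ge\ \max\{\rho_j-p_j,\ \rho_jx_j\}. \tag{5}$$
For large $j$ we have $p_j=1$ and $x_j=\rho_0$.

*Step 1: the cost of exploration.* The term $j=0$ in the definition of $q$ shows that $q\ge\rho_0$. For a maximizing $j$ we have $q=b_j\rho_j$, and (5) gives $\rho_0\ge b_j(\rho_j-p_j)$. Therefore
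$$0\le q-\rho_0\le p_jb_j\le S. \tag{6}$$

*Step 2: a recursion along the path.* Define $\Delta_0=1+\max(\hat g,0)$ and
$$\Delta_j=b_j+\eta_j^{-1}\log\big(\alpha_j+\beta_je^{\eta_j\Delta_{j-1}}+\gamma_je^{\eta_j\hat g}\big).$$
Step 4 of the algorithm leaves the values of nodes left of $Y$ unchanged and shifts the values of nodes right of $Y$ by $\hat g$. Since $b_0=1$, it raises $V(v_j)$ by at most $\Delta_j$. By Lemma 2, $\Psi_{t+1}-\Psi_t\le\lim_j\Delta_j$.

Let $\varepsilon_j=\Delta_j-x_j\hat g$ and $\varepsilon_\infty=\lim_j\varepsilon_j$. Induction, with Jensen's inequality for the lower bound, gives
$$\Delta_j\le\max(\hat g,0)+j+1,\qquad 0\le\varepsilon_j\le|\hat g|+j+1. \tag{7}$$

Suppose that $j\ge1$ and $\eta_j|\hat g|\le1$, and put $M_j=|\hat g|+j$. Both exponents in the definition of $\Delta_j$ are at most $\eta_jM_j\le5/4$. Using $e^a\le1+a+a^2$ for $a\le5/4$, and $\log(1+a)\le a$, we get
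$$\varepsilon_j\le b_j+\beta_j\varepsilon_{j-1}+\eta_j(\beta_j\Delta_{j-1}^2+\gamma_j\hat g^2).$$
Furthermore, by (7),
$$\Delta_{j-1}^2=x_{j-1}^2\hat g^2+\varepsilon_{j-1}(\Delta_{j-1}+x_{j-1}\hat g)\le x_{j-1}\hat g^2+2M_j\varepsilon_{j-1}.$$
Substituting this and multiplying by $p_j$ yields
$$p_j\varepsilon_j\le(1+2\eta_jM_j)\,p_{j-1}\varepsilon_{j-1}+p_j(b_j+\eta_jx_j\hat g^2).$$

Now take any $h\ge0$ with $\eta_{h+1}|\hat g|\le1$. Then $\sum_{j>h}2\eta_jM_j\le2(\frac43+\frac49)=\frac{32}9$, and $e^{32/9}<36$. Iterating from level $h$ gives
$$\varepsilon_\infty\le36\Big[p_h\varepsilon_h+\sum_{j>h}p_j(b_j+\eta_jx_j\hat g^2)\Big]. \tag{8}$$

*Step 3: averaging over the decision.* If $A=0$, then $\hat g=0$ and $\varepsilon_0=b_0$. So (8) with $h=0$ gives $\varepsilon_\infty\le36S$.

If $A=1$, then $|\hat g|\le1/q$. Let $h\ge0$ be the least integer with $\eta_{h+1}\le q$. We use three facts.

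– We have $b_h=1$. This is clear for $h=0$. Otherwise $\min\{\rho_h,\eta_h\}\le q<\eta_h$, so $\rho_h<\eta_h$.

– We have $\varepsilon_h\le2/q$, by (7) and $h+1\le4^h\le1/q$.

– For $j>h$ we have $\eta_jx_j/q\le b_j$. Indeed, $\eta_jx_j\le q$, and (5) gives $x_j\le q/\rho_j$.

Thus, when $A=1$, inequality (8) gives
$$\varepsilon_\infty\le36\Big[S+\frac1q\Big(2p_hb_h+\sum_{j>h}p_jb_j\Big)\Big]\le36\,(S+2S/q).$$
It follows that $\mathbb E[\varepsilon_\infty\mid\mathcal F_t^+]\le108S$. Since $\lim_j\Delta_j=\rho_0\hat g+\varepsilon_\infty$, the expectation in the lemma is at most $(\rho_0-q)g+108S$. Now apply (6). □

The next lemma is the only place where the sources enter.

**Lemma 4.** *Fix a source $k$ and an integer $n\ge1$. Let $I$ be the set of rounds up to $T$ in which $k$ is used for the $m$-th time, for some $n\le m<2n$. Then*
$$\mathbb E\sum_{t\in I}S_t\le c\sqrt n\;\mathbb P(T_k\ge n).$$

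*Proof.* The set $I$ is empty unless $T_k\ge n$. On that event, let $\tau$ be its first round. Condition on $\mathcal F_\tau$ throughout. This fixes the law $\mu=\mu_k\otimes\mathrm{Unif}(0,1)$ of the keys from source $k$. Since $\{t\in I\}\in\mathcal F_t$, the keys of the rounds in $I$, followed by further independent draws from $\mu$, form an i.i.d. sequence. We must bound the conditional expectation by $c\sqrt n$.

By (4), the levels with $4^j>\sqrt n$ contribute at most $\frac43\sqrt n$. Fix a level $j$ with $4^j\le\sqrt n$.

Say that a node has *type* $i\ge0$ if $2^{-i-1}<\mu(v)\le2^{-i}$. Nodes of measure zero are almost surely not hit. As $\mu$ is atomless, we can fix, for each $i$, a partition of $\mathcal K$ into $2^{i+3}$ intervals of equal measure, called *cells*. An interval meets at most two cells that it does not contain. Hence
$$\text{the cells contained in a type-}i\text{ node }v\text{ have total measure at least }\mu(v)/2. \tag{9}$$
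For each type $i$, we split the contribution to $\sum_{t\in I}p_{t,j}b_{t,j}$ according to the tail of the node.

*Nodes with $\rho(v)<4^{-i}$.* Call a round $t\in I$ *interior* if the cell containing $Y_t$ lies inside $v_{t,j}$. Fix a cell, and consider the last interior round whose key falls in it. At that round, all earlier keys in the cell belong to one level-$j$ node. By Lemma 2, the level-$j$ charges of all interior rounds in this cell sum to at most $8\cdot4^j+1\le9\cdot4^j$.

The nodes and the numbers $b(v)$ are $\mathcal F_t$-measurable, so (9) gives
$$\mathbb E\sum_{t\in I}b_{t,j}\mathbb 1(v_{t,j}\text{ has type }i)\le2\,\mathbb E\sum_{t\in I}b_{t,j}\mathbb 1(t\text{ is interior})\le144\cdot2^i4^j.$$
In the present case $p(v)\le\rho(v)<4^{-i}$, so the expected contribution is at most $144\cdot2^{-i}4^j$. Summing over $i$, and over $j$ with $4^j\le\sqrt n$, gives at most $384\sqrt n$.

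*Nodes with $\rho(v)\ge4^{-i}$.* The nodes with such a tail, of any type, form an initial segment of the level. The last of them has $p(v)/\rho(v)\le1$. Each of the others, with right neighbor $v'$, has
$$p(v)/\rho(v)=1-\rho(v')/\rho(v)\le\log\big(\rho(v)/\rho(v')\big).$$
These ratios therefore sum to at most $1+\log4^i\le1+2i$. By (4), the expected contribution of type $i$ in a round $t\in I$, given $\mathcal F_t$, is at most $(1+2i)2^{-i}4^{-j}$. It is zero if level $j$ has no node of type $i$.

By (9) and Lemma 2, a type-$i$ node can exist only while some cell holds at most $8\cdot16^j$ keys. By the coupon collector bound, the expected number of draws from $\mu$ needed to hit all cells is at most $2^{i+3}(i+4)$. Repeating this $8\cdot16^j+1$ times, the expected number of rounds in $I$ at which a type-$i$ node exists is at most
$$\min\{n,\ 72(i+4)2^i16^j\}.$$
The expected contribution is thus at most
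$$(1+2i)\min\{n2^{-i}4^{-j},\ 72(i+4)4^j\}.$$
Summing two geometric series shows that $\sum_j\min\{a4^{-j},a'4^j\}\le\frac83\sqrt{aa'}$ for $a,a'>0$. The total over all $i$ and $j$ is therefore at most
$$\tfrac83\sqrt{72n}\,\sum_{i\ge0}(1+2i)\sqrt{i+4}\;2^{-i/2}=O(\sqrt n).\qquad\square$$

**Theorem 1.** *For every environment and every $T$, the regret of Tree-HI satisfies*
$$R_T\le c\;\mathbb E\sum_k\sqrt{T_k}.$$
*If the environment is oblivious, the same bound holds for $\mathbb E[L_T(\boldsymbol\pi)-\min_\theta L_T(\theta)]$.*

*Proof.* Since $\mathbb E[\hat g_t\mid\mathcal F_t^+]=g_t$, inequality (3) at $y=(\theta,0)$ gives
$$\mathbb E\sum_t\mathbb 1(Z_t<\theta)g_t\le\mathbb E\Psi_{T+1}$$
for every $\theta$. In an oblivious environment, the same holds conditionally on the whole sequence $(Z_t,\Phi_t,\Lambda_t)_{t\le T}$, so the maximum over $\theta$ may be taken inside the expectation.

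By (1) and Lemma 3, the regret in either sense is at most $109\,\mathbb E\sum_tS_t$. Apply Lemma 4 to each source with $n=1,2,4,\dots$, and use $\sum_{s\ge0:\,2^s\le T_k}2^{s/2}\le4\sqrt{T_k}$. □

**Corollary 1.** *Tree-HI has all of the following guarantees.*

*(a) For every arrival process, $R_T\le c\,\mathbb E\sum_z\sqrt{n_z}\le c\sqrt{T\,\mathbb E[N_T]}$, where $n_z$ is the number of occurrences of the value $z$.*

*(b) For i.i.d. confidence values with any law, $R_T\le c\sqrt T$.*

*(c) For $K$ sources together with $M$ inserted rounds of arbitrary confidence, $R_T\le c(\sqrt{KT}+M)$.*

*Proof.* For (a), use point-mass sources and the Cauchy–Schwarz and Jensen inequalities. For (b), use one source. For (c), give each inserted round its own source. □

## 6 TREE-HI WITH PRUNING

When $\mathcal Z$ is infinite, Lemma 1 matches Theorem 1. A quantized local model, however, has a known finite $\mathcal Z$, and this helps when there are many sources. We now adapt the algorithm to that case by discarding the lowest levels once they have become too costly.

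Let $\mathcal B=\{(z,0):z\in\mathcal Z\}\cup\{(2,0)\}$ and $D=\log|\mathcal B|$. Every threshold makes the same decisions as some point of $\mathcal B$.

**Algorithm 2: Tree-HI-Prune.** Keep a *base level* $r$, initially $1$. Run Tree-HI on the levels $j\ge r$, with the following changes.

1. A base node has value
$$V(v)=W(v)+\eta_r^{-1}\log\sum_{y\in\mathcal B\cap v}e^{\eta_r\hat G(y)}$$
and divides its mass among the points of $\mathcal B\cap v$ in proportion to these terms. It may be cut immediately after any key. At every level, a node that contains no point of $\mathcal B$ has value $-\infty$ and mass zero.
2. Let $\rho_{t,0}$ be the total mass of the points of $\mathcal B$ above $Y_t$. Offload with probability $q_t=\max\{\rho_{t,0},\ \max_{j\ge r}\min\{\rho_{t,j},\eta_j\}\}$.
3. Set $S_t=\sum_{j\ge r}p_{t,j}b_{t,j}$. At the end of round $t$, while $\sum_{s\le t}S_s\ge4^rD$, discard level $r$ and increase $r$ by one.

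**Theorem 2.** *For every environment and every $T$, the regret of Tree-HI-Prune satisfies*
$$R_T\le c\inf_{0<\eta\le1}\Big\{\frac D\eta+\mathbb E\sum_k\min\{\sqrt{T_k},\ \eta T_k\}\Big\}.$$

*Proof.* See Appendix A. □

Taking $\eta=\sqrt{D/T}$, when $D\le T$, recovers the finite-expert rate $O(\sqrt{TD})$. Taking $\eta=1$ recovers Theorem 1 up to an additive $O(D)$. The next corollary shows that the intermediate rates are also optimal.

**Corollary 2.** *Let $d=\lfloor\log_2(|\mathcal Z|+1)\rfloor$, with $d=\infty$ if $\mathcal Z$ is infinite. Over environments whose sources are used $T_1,\dots,T_K$ times, the minimax regret of the HIL problem is $\Theta(\Gamma_d)$. It is $o(T)$ if and only if $\min(K,d)=o(T)$.*

*Proof.* Lemma 1, applied with $\min(K,d)$ in place of $d$, gives the lower bound. If $K\le d$, Theorem 1 gives the upper bound.

If $K>d$, choose $\lambda\ge1$ with $\sum_k\min\{1,T_k/\lambda\}=d$. Put $\eta=\lambda^{-1/2}$ and $\sigma=\sum_k\min\{\sqrt{T_k},\eta T_k\}$. Then
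$$d/\eta=\sum_k\min\{\sqrt\lambda,\eta T_k\}\le\sigma.$$
As $D\le2d$, Theorem 2 gives regret $O(\sigma)$.

It remains to compare $\sigma$ with $\Gamma_d$. Put each source with $T_k\ge\lambda$ in its own group. Merge the others greedily into groups with totals in $[\lambda,2\lambda)$, leaving at most one group with a smaller total. Each group other than this leftover contributes at least $1$ to the sum that defines $\lambda$, and a nonempty leftover contributes a positive amount. So there are at most $d$ groups. A group of small sources with total $n<2\lambda$ has $\sqrt n\ge\eta n/\sqrt2$. Hence $\sigma\le\sqrt2\,\Gamma_d$.

The last claim follows from $\min(K,d)\le\Gamma_d\le\sqrt{T\min(K,d)}$. □

Within the source model, this answers the question raised in [1] of when sub-linear regret is possible.

## 7 CONCLUSION

We determined the minimax regret of the HIL problem, up to absolute constants, for every set of confidence values and every vector of source sizes. Tree-HI improves both regret bounds of [1], needs no tuning, and uses polylogarithmic amortized time per round. Our guarantees are in expectation, and the constants in our proofs are large. We have not evaluated the algorithms experimentally. High-probability bounds and a version tuned for real devices remain to be developed.

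## REFERENCES

[1] G. Al-Atat, P. Datta, S. Moharir, and J. P. Champati. 2024. Regret Bounds for Online Learning for Hierarchical Inference. In *Proc. ACM MobiHoc*.

[2] L. Arge and J. S. Vitter. 2003. Optimal External Memory Interval Management. *SIAM J. Comput.* 32, 6.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. 2009. Agnostic Online Learning. In *Proc. COLT*.

[4] M. Blanchard. 2024. Agnostic Smoothed Online Learning without Knowledge of the Base Measure. arXiv:2410.05124.

[5] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. 2017. Algorithmic Chaining and the Role of Partial Feedback in Online Nonparametric Learning. In *Proc. COLT*.

[6] S. Chattopadhyay, V. Sutar, J. P. Champati, and S. Moharir. 2025. Low-Regret and Low-Complexity Learning for Hierarchical Inference. arXiv:2508.08985.

[7] P. Datta, S. Moharir, and J. P. Champati. 2025. Online Learning with Stochastically Partitioning Experts. In *Proc. UAI*, PMLR 286, 882–896.

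[8] Y. Freund and R. E. Schapire. 1997. A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting. *J. Comput. Syst. Sci.* 55, 1.

[9] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. 2013. Regret Minimization for Branching Experts. In *Proc. COLT*.

[10] D. P. Helmbold, N. Littlestone, and P. M. Long. 2000. Apple Tasting. *Information and Computation* 161, 2.

[11] A. Lazaric and R. Munos. 2009. Hybrid Stochastic-Adversarial On-line Learning. In *Proc. COLT*.

[12] H. Luo, C.-Y. Wei, and C.-W. Lee. 2021. Policy Optimization in Adversarial MDPs: Improved Exploration via Dilated Bonuses. In *Proc. NeurIPS*.

[13] M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. 2022. Nested Bandits. arXiv:2206.09348.

[14] V. N. Moothedath, J. P. Champati, and J. Gross. 2024. Getting the Best Out of Both Worlds: Algorithms for Hierarchical Inference at the Edge. *IEEE Trans. Mach. Learn. Commun. Netw.* 2, 280–297.

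[15] V. Raman, U. Subedi, A. Raman, and A. Tewari. 2023. Apple Tasting: Combinatorial Dimensions and Minimax Rates. arXiv:2310.19064.

[16] J. Weed, V. Perchet, and P. Rigollet. 2015. Online Learning in Repeated Auctions. arXiv:1511.05720.

[17] C. Wu, A. Grama, and W. Szpankowski. 2023. Online Learning in Dynamically Changing Environments. arXiv:2302.00103.

[18] C. Wu and W. Szpankowski. 2026. Tight Stochastic Sequential Covers for General VC Classes with Unknown i.i.d. Features. arXiv:2611.00788.

## A PROOF OF THEOREM 2

The last node of each level contains $(2,0)$, so all tails and all $q_t$ are positive. The potential satisfies $\Psi_1=4D$ and $\Psi_t\ge\max_{y\in\mathcal B}\hat G(y)\ge0$. We first check that Lemmas 2–4 carry over, apart from the change in $\Psi$ caused by pruning.

*Lemma 2* holds at all retained levels. At the base level, each key has charge at most $1\le2\cdot4^r$, and a cut restricts the sum over $\mathcal B\cap v$ to a subset. The proof needs nothing else.

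*Lemma 3* holds with $\Psi_{t+1}$ evaluated before pruning. To see this, treat the points of $\mathcal B$ as the children of the base nodes. For $j<r$, add a virtual node $v_j=\{Y_t\}$ with value $-\infty$, mass $p_j=0$, tail $\rho_j=\rho_{t,0}$, and $b_j=\min\{1,\eta_j/\rho_j\}$. Whenever $j\ge1$ and $v_j$, real or virtual, contains no point of $\mathcal B$, set $(\alpha_j,\beta_j,\gamma_j)=(0,1,0)$. The lowest $v_j$ that meets $\mathcal B$ has $\beta_j=0$.

With these conventions we still have $p_{j-1}=\beta_jp_j$, identity (5), $q=\max_{j\ge0}\min\{\rho_j,\eta_j\}$, and $S=\sum_{j\ge0}p_jb_j$. Each finite value $V(v_j)$ still rises by at most $\Delta_j$. The three steps of the proof apply unchanged.

*Lemma 4* holds because its proof treats one level at a time. We count level $j$ only in the rounds in which it is present, and its presence in round $t$ is $\mathcal F_t$-measurable.

Next we bound the effect of pruning. Suppose that level $r$ is discarded, and let $v$ be a level-$(r+1)$ node that meets $\mathcal B$. Its old value is at least $W(v)+\max_{y\in\mathcal B\cap v}\hat G(y)$. Its new value exceeds that quantity by at most $4^{r+1}D$. Hence $\Psi$ rises by at most $4^{r+1}D$.

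Let $\Sigma=\sum_{t\le T}S_t$, and let $\bar r$ be the final base level. Either $\bar r=1$ or $4^{\bar r-1}D\le\Sigma$. The initial potential and all rises due to pruning thus total at most
$$\sum_{r=1}^{\bar r}4^rD\le\tfrac{16}3(D+\Sigma).$$
As in the proof of Theorem 1, it follows that
$$R_T\le6D+115\,\mathbb E\Sigma. \tag{10}$$

Fix $\eta\in(0,1]$, and take $m\ge1$ with $4^{-m}<\eta\le4^{1-m}$. The rounds with base level below $m$ form an initial segment. Before the last of them, if there is one, the running sum of the $S_t$ is below $4^{m-1}D\le D/\eta$. Since $S_t\le1/3$ by (4), these rounds contribute at most $D/\eta+1/3$ to $\Sigma$.

In every later round, (4) gives $S_t\le\frac43\eta$. So the later rounds within a set $I$ of Lemma 4 contribute in expectation at most
$$\min\{c\sqrt n,\ \tfrac43\eta n\}\,\mathbb P(T_k\ge n).$$
Summing over $n=1,2,4,\dots$ and over $k$ gives
$$\mathbb E\Sigma\le\frac D\eta+\frac13+c\,\mathbb E\sum_k\min\{\sqrt{T_k},\eta T_k\}.$$
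Together with (10) and $D\ge\log2$, this proves the theorem. □

## B IMPLEMENTATION OF TREE-HI

We count comparisons and real arithmetic operations, including $\exp$ and $\log$. Levels above the lowest single-node level affect neither the masses nor $q_t$, so we store $O(\log t)$ levels.

For each stored level, keep the keys and their charges in a balanced search tree with subtree sums. In $O(\log t)$ operations, it returns the load of a node, or the key at which the running load within a node first reaches $3\cdot4^j$. The cut goes after the child that contains this key, or after the key itself if $j=0$.

For each node at level $j\ge1$, keep its children in a balanced search tree that supports splitting and stores subtree sums of $e^{\eta_jV(u)}$. Adding a constant to $\hat G$ throughout a node shifts the values of that node and all its descendants by the same constant. Such additions can therefore be stored as lazy tags and pushed down on the next visit. A level-0 node never holds more than nine keys, so its values of $\hat G$ are stored explicitly.

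A round makes one pass down the path to compute the $p_{t,j}$ and $\rho_{t,j}$, and one pass up to update values and make cuts. Each level needs a constant number of searches, suffix sums, suffix additions, point updates, insertions, and splits, each costing $O(\log t)$. Creating a new top level costs $O(t)$ and happens at geometrically spaced times. The total is $O(\log^2t)$ amortized operations per round, with $O(t\log t)$ stored numbers.
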